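# On the $L_1$-Convergence of an Augmented Hamiltonian Algorithm for Analytic Control Problems with Singular Arcs

Claude

*Autonomous unpublished manuscript*

An algorithm of Sakawa–Shindo type is studied for control problems which are affine in the control and have analytic data, a box as control set and a free end point. Flemmig and Poppe asserted that an $L_1$ penalty forces convergence to an extremal; an example shows that this is false. We penalize the primitive of the control increment instead. For small parameters bounded away from zero we prove that the whole sequence of controls converges in $L_1$ to an extremal, at least at a polynomial rate, provided that one weak accumulation point fulfils a commutativity condition and the strict generalized Legendre–Clebsch condition. Singular arcs are allowed. The cost functional need not be convex, and the limit need not be isolated or fulfil a sufficient optimality condition.

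Key words: optimal control, augmented Hamiltonian, singular arcs, Łojasiewicz inequality, convergence of the whole sequence of controls

AMS subject classification: 49M05, 49K15, 32B20

## 1. Introduction

Our subject is a Bolza problem for ordinary differential equations with fixed time and free end point. SAKAWA and SHINDO [15] solve such problems by repeatedly minimizing the Hamiltonian plus a quadratic penalty on the change of the control. Their analysis and that of BONNANS [7] leave open whether the controls converge for a nonconvex problem. FLEMMIG and POPPE [11] took the $L_1$-norm as penalty. Their main theorem asserts $L_1$-convergence to an extremal, that is, to a control fulfilling the minimum principle. In Section 3 we show that this fails, for every choice of the parameters, for a scalar linear-quadratic problem with a singular solution.

Later work on the Sakawa–Shindo algorithm gives convergence for convex problems (BONNANS, GIANATTI and SILVA [8]) or, for control-affine systems, a weakly convergent subsequence (KATZ, CALÀ CAMPANA and GIORDANO [14, Proposition 7]). For other descent methods BAUDOUIN and SALOMON [5] and SCAGLIOTTI [16] obtain convergence without convexity from a Łojasiewicz inequality. There the controls are unconstrained and the cost contains their squared $L_2$-norm. For singular arcs there are shooting and Newton-type methods [3], [10]. Their theory is local and concerns solutions of known structure which fulfil second order conditions.

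We treat problems which are affine in the control, so that the Hamiltonian has no strict convexity at all. As penalty we use a norm of the primitive of the control increment, and we estimate the decrease of the cost in this norm (Theorem 1). For analytic data we then prove a Łojasiewicz inequality in the same norm, near every extremal fulfilling the conditions (C1) and (C2) of Section 6. These are strong forms of the classical conditions of Goh and of Kelley. The corresponding inequality in the $L_p$-norms is false. We deduce that the whole sequence converges in $L_1$, with a rate, as soon as one weak accumulation point fulfils (C1) and (C2) (Theorem 2). For a class of nonconvex problems the two conditions can be read off from the data, and then convergence holds for every initial control. We know of no earlier theorem of this kind which admits singular arcs.

Our hypotheses are narrower than those stated in [11]. Hamiltonians which are nonlinear in the control and singular arcs of higher order are not covered. A final example shows that analyticity cannot be weakened to $C^\infty$.

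Several ideas are borrowed. The passage to the primitive is due to GOH [12], and our norm is the one used in second order conditions for singular controls [2]. The Noetherian argument in Lemma 3 comes from SUSSMANN's bounds on the number of switchings [18], [19]. The reduction of a gradient inequality to finite dimension goes back to SIMON [17], and its use for iterations follows [1] and [4].

## 2. Problem

Let $T=[t_0,t_1]$ and $U=[-1,1]^m$, and let $U_{ad}$ be the set of measurable functions $u:T\to U$. For the system

$$\dot x=f_0(x,t)+\sum_{i=1}^m u_if_i(x,t),\qquad x(t_0)=x_0\in\mathbf R^n, \tag{1}$$

we want to minimize over $U_{ad}$ the functional

$$J(u)=\int_T\Big(L_0(x,t)+\sum_{i=1}^m u_iL_i(x,t)\Big)dt+g(x(t_1)). \tag{2}$$

Put $z=(x,\lambda,t)$ and $H_i(z)=L_i+\langle\lambda,f_i\rangle$. The Hamiltonian is $H(z,u)=H_0+\sum u_iH_i$. We introduce the vector fields

$$X_0=(\partial_\lambda H_0,-\partial_xH_0,1),\qquad X_i=(\partial_\lambda H_i,-\partial_xH_i,0)\quad(i\ge1),\qquad X_u=X_0+\sum u_iX_i,$$

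and let them act on functions of $z$ by differentiation. State and costate of a control $u$ form the solution $z[u]$ of

$$\dot z=X_u(z),\qquad x(t_0)=x_0,\qquad \lambda(t_1)=\nabla g(x(t_1)). \tag{3}$$

The following **Hypotheses** are in force throughout.

(H1) The $f_i$ and $L_i$ are real analytic near $\mathbf R^n\times T$, and $g$ is real analytic.

(H2) The solutions of (1) exist on $T$ and are bounded uniformly in $u\in U_{ad}$. (Linear growth of the $f_i$ suffices.)

(H3) The indices $1,\dots,m$ are divided into *blocks* such that $X_jH_i\equiv0$ whenever $i$ and $j$ lie in the same block.

Hypothesis (H3) does not restrict the problem, since blocks with one element always qualify. A single block can be used if $m=1$, or if $f_i$ and $L_i$ do not depend on $x$ for $i\ge1$.

By (H2) and Gronwall's lemma all $z[u]$ stay in a compact box $Z\subset\mathbf R^{2n}\times T$. The *switching function* $\phi[u]$ has the components $\phi_i[u]=H_i(z[u])$. It is the gradient of $J$:

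$$\frac d{ds}J(v+sw)=\int_T\langle\phi[v+sw],w\rangle\,dt.$$

By (H3), $\dot\phi_i=X_uH_i$ contains no control from the block of $i$. For $i,j$ in one block we put

$$B_{ij}(z,u)=X_jX_uH_i(z).$$

This matrix is symmetric by (H3) and Jacobi's identity.

For $v\in U_{ad}$ and continuous $\psi$ we write $v\sim\psi$ if, for every $i$, $v_i=-\operatorname{sign}\psi_i$ a.e. on $\{\psi_i\ne0\}$. This is equivalent to $\int_T\langle\psi,u-v\rangle\,dt\ge0$ for all $u\in U_{ad}$. Thus $u$ is an *extremal* if and only if $u\sim\phi[u]$.

For a function $w$ we always write $y(t)=\int_{t_0}^tw$ and $Y(t)=\int_{t_0}^ty$, and we put

$$\|w\|_*^2=\int_T|y|^2dt+|y(t_1)|^2,\qquad \|w\|_{**}=\|Y\|_\infty+|y(t_1)|. \tag{4}$$

The letters $c,C$ denote positive constants which may change from line to line. If $w$ is a difference of admissible controls, then

$$\|w\|_{**}\le C\|w\|_*,\qquad \|w\|_*^2\le C\|w\|_{**},\qquad \|y\|_\infty\le C\|w\|_*^{2/3}. \tag{5}$$

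The second inequality follows by partial integration and the third from $|y(t)|^3\le3\int_T|y|^2|w|$. On $U_{ad}$ the norm $\|\cdot\|_*$ induces the weak topology of $L_2$, so $U_{ad}$ is compact in this norm.

Our augmented Hamiltonian, in integrated form, is

$$K_\varepsilon(u,v)=\int_TH(z[v](t),u(t))\,dt+\frac1{2\varepsilon}\|u-v\|_*^2 .$$

**Algorithm:**

*Step 1:* Choose $u^0\in U_{ad}$ and positive numbers $\varepsilon^1,\varepsilon^2,\dots$ Put $k=0$.

*Step 2:* Increase $k$ by one and put $v=u^{k-1}$.

*Step 3:* Go through the blocks in a fixed order. For each block compute $z[v]$, and replace $v$ by the minimizer of $K_{\varepsilon^k}(\cdot,v)$ among the admissible controls which agree with $v$ outside this block.

*Step 4:* Put $u^k=v$ and return to Step 2.

We need to know how $z[u]$ depends on $u$.

**Lemma 1:** *Let $u,v\in U_{ad}$, $w=u-v$, $u_s=v+sw$ and $z_s=z[u_s]$ for $0\le s\le1$. Put $E_i(z,u)=DX_u\,X_i-DX_i\,X_u$. Then $\partial_sz_s=\sum y_iX_i(z_s)+\zeta$, where*

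$$\|\zeta\|_\infty\le C\Big(|y(t_1)|+\max_{t\in T}\Big|\int_{t_0}^t\sum_iy_iE_i(z_s,u_s)\Big|\Big)\le C\|w\|_*. \tag{6}$$

*In particular*

$$|z[u](t)-z[v](t)|\le C\big(|y(t)|+\|w\|_*\big)\le C\|w\|_*^{2/3}, \tag{7}$$

*and $J$ is continuous with respect to $\|\cdot\|_*$.*

**Proof:** Differentiation of (3) with respect to $s$ gives

$$\dot\zeta=DX_{u_s}(z_s)\zeta+\sum y_iE_i(z_s,u_s).$$

The $t$-component of $\zeta$ is zero. The $x$-component $\zeta_x$ vanishes at $t_0$, and its equation does not contain $\zeta_\lambda$. Further $|\zeta_\lambda(t_1)|\le C(|\zeta_x(t_1)|+|y(t_1)|)$. We apply Gronwall's lemma to the integrated equations, forwards for $\zeta_x$ and then backwards for $\zeta_\lambda$, and obtain (6). Integration over $s$ gives (7), and the continuity of $J$ follows from (2). ∎

By (H3) the Hamiltonian fields of one block commute. Hence $E_i$ contains no control from the block of $i$.

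## 3. Remarks on the controls generated by the algorithm

**1.** In Step 3 a continuous, strictly convex function is minimized on a convex set which is compact in $\|\cdot\|_*$. So $u^k$ exists and is unique. The problem splits into one scalar convex quadratic problem for each component.

Let $y^k$ be the primitive of $u^k-u^{k-1}$, and let $v$ be the control from which the block of $i$ is updated in the $k$-th cycle. The optimality condition reads

$$u^k\sim\psi^k,\qquad \psi_i^k(t)=\phi_i[v](t)+\frac1{\varepsilon^k}\Big(y_i^k(t_1)+\int_t^{t_1}y_i^k\Big). \tag{8}$$

Each component of $v$ is taken from $u^k$ or from $u^{k-1}$, and those in the block of $i$ are taken from $u^{k-1}$.

**2.** The penalty of [11] does not lead to extremals. Let

$$T=[0,1],\qquad \dot x=u,\qquad x(0)=0,\qquad |u|\le1,\qquad J(u)=\tfrac12\int_0^1x^2dt.$$

All hypotheses of [11, Theorem 2] on the problem hold. Since $J$ is convex, every extremal is optimal, so $u=0$ is the only extremal.

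Minimizing the integral of the augmented Hamiltonian of [11] means that $u^k(t)$ minimizes

$$\lambda^{k-1}(t)\,u+|u-u^{k-1}(t)|/\varepsilon^k\qquad\text{on }[-1,1].$$

Suppose that $|u^{k-1}|=1$ a.e. Then $\ddot\lambda^{k-1}=-u^{k-1}\neq0$ a.e., so the set $\{|\lambda^{k-1}|=1/\varepsilon^k\}$ has measure zero. Outside this set the minimizer is unique and equals $u^{k-1}(t)$, $1$ or $-1$. Starting from $u^0\equiv1$ we therefore get $\|u^k\|_{L_1}=1$ for all $k$, whatever the $\varepsilon^k$ are.

Thus assertion 4 of that theorem is false. Its proof omits the subgradient of the penalty from the variational inequality for $u^k$.

**3.** The same example explains our choice of norm. For $u=\alpha\cos Nt$ with $0<\alpha\le1$ and $\cos N=0$ we have $J(u)=\alpha^2/(4N^2)$ and $\phi[u]=\alpha N^{-2}\cos Nt$. So no inequality $J(u)^\theta\le C\|\phi[u]\|_\infty$ with $\theta<1$ holds near $u=0$, even in an $L_\infty$-neighbourhood.

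## 4. Estimation of the decrease of the cost

**Theorem 1:** *Under* (H1)–(H3) *there is a constant $C_0>0$, independent of $u^0$ and $(\varepsilon^k)$, such that*

$$J(u^k)-J(u^{k-1})\le-\big(1/\varepsilon^k-C_0\big)\|u^k-u^{k-1}\|_*^2. \tag{9}$$

**Proof:** We use the notation of Lemma 1. Consider a time interval on which $w_j=0$ for all $j$ outside a block $\mathcal I$, and put $\omega=|\zeta|+\sum_{j\notin\mathcal I}|y_j|$. For $i\in\mathcal I$, Lemma 1 and (H3) give on this interval

$$\partial_s\phi_i[u_s]=O(\omega),\qquad \partial_s\dot\phi_i[u_s]=\sum_{j\in\mathcal I}B_{ij}(z_s,u_s)y_j+O(\omega). \tag{10}$$

Now let $u$ arise from $v$ by the update of the block $\mathcal I$. Then (10) holds on $T$ with $\omega\le C\|w\|_*$, and partial integration yields

$$\frac{d^2}{ds^2}J(u_s)=\sum_{i\in\mathcal I}\Big(\partial_s\phi_i(t_1)\,y_i(t_1)-\int_T\partial_s\dot\phi_i\,y_i\,dt\Big)\le2C_0\|w\|_*^2 .$$

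The variational inequality for the minimizer $u$, tested with $v$, gives $\int_T\langle\phi[v],w\rangle\le-\|w\|_*^2/\varepsilon^k$. By Taylor's formula,

$$J(u)-J(v)\le-(1/\varepsilon^k-C_0)\|w\|_*^2 .$$

Summation over the blocks proves (9). ∎

From now on $C_0$ is taken so large that it also bounds the operator norms of the matrices $B$ on $Z\times U$.

## 5. Estimation of the number of arcs

In Section 6 we shall describe a family of perturbed extremals by finitely many parameters. For this we need a uniform bound on the number of their arcs.

We say that a statement holds *after boundedly many cuts* if it holds on each open piece left after removing a finite set of points whose number does not depend on the particular curve. Recall that a scalar function $\psi\in W^{2,\infty}$ has $\dot\psi=\ddot\psi=0$ a.e. on $\{\psi=0\}$. It also fulfils Kato's inequality [13]

$$\frac{d^2}{dt^2}|\psi|\ge(\operatorname{sign}\psi)\,\ddot\psi\qquad\text{in the sense of distributions.} \tag{11}$$

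**Lemma 2:** *Let $\mathcal A$ be a set of $l$ nonzero vectors in a Euclidean space with product $(\cdot,\cdot)$, and let $\eta>0$. There is $\kappa>0$ with the following property. Let $p$ be Lipschitz and without zeros on an open interval, let $a(t)\in\mathcal A$ be measurable, and suppose that*

$$\dot p=\varrho\,(a+e),\quad\varrho\ge0,\quad|e|\le\kappa\quad\text{a.e.},\qquad \frac d{dt}(a,p)\ge(a,\dot p)\quad\text{as distributions.} \tag{12}$$

*Then after boundedly many cuts $p/|p|$ oscillates by at most $\eta$. The bound and $\kappa$ depend only on $\eta$, $l$ and the lengths of the vectors in $\mathcal A$.*

**Proof:** Put $\nu=p/|p|$ and $Q=(a,\nu)$, and let $\perp$ denote the component orthogonal to $\nu$. By (12), $\dot Q\ge(a,\dot\nu)$. So we may regard $Q$ as the sum of a nondecreasing function and a primitive of $(a,\dot\nu)$. Since $\dot\nu=\varrho(a^\perp+e^\perp)/|p|$, we have

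$$(a,\dot\nu)\ge\tfrac13|a^\perp|\,|\dot\nu|\qquad\text{wherever }|a^\perp|\ge2\kappa .$$

At almost all other times $Q$ lies in the set $W$ of numbers within $2\kappa$ of some $\pm|a|$, $a\in\mathcal A$. Thus $Q$ has no downward jumps and is nondecreasing as long as it avoids $W$. It therefore cannot cross downwards an interval disjoint from $W$, and

$$Q(t')\ge Q(t)-8l\kappa\qquad\text{for }t<t'.$$

Suppose that $t<t'$ and $|\nu(t')-\nu(t)|\ge\eta/2$. Put $\eta_1=\eta/(12l+6)$. The distances from $\nu(t)$ to the $2l$ points $\pm a/|a|$ leave a gap of length $3\eta_1$ in $[0,\eta/2]$. On some subinterval of $[t,t']$ the function $|\nu(\cdot)-\nu(t)|$ crosses the middle third of this gap. There $\nu$ travels at least $\eta_1$ and keeps a distance of at least $\eta_1$ from all $\pm a/|a|$. Hence $|a^\perp|\ge c\eta_1$ with $c=\frac12\min_{\mathcal A}|a|$.

Choose $\kappa$ with $2\kappa\le c\eta_1$ and $8l\kappa\le c\eta_1^2/6$. Then $Q$ gains at least $c\eta_1^2/3$ on such a subinterval, and it loses at most half of this amount between two of them. As $|Q|\le\max_{\mathcal A}|a|$, the number of non-overlapping intervals $[t,t']$ of this kind is bounded. It remains to start at an interior point and to cut, in both directions, whenever $\nu$ has moved the distance $\eta/2$ from its value at the last cut. ∎

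**Lemma 3:** *Let a vector field $F$ and a vector function $b$ be analytic near a compact set $Z'$, and let $M,\eta>0$. Consider Lipschitz curves $z$ in $Z'$, defined on subintervals of $T$, with $|\dot z-F(z)|\le M|b(z)|$ a.e. After boundedly many cuts, either $b(z)\equiv0$, or $b(z)$ has no zero and $b(z)/|b(z)|$ oscillates by at most $\eta$.*

**Proof:** Put $b_0=b$ and $b_{j+1}=Fb_j$. Rings of analytic germs are Noetherian. So each point of $Z'$ has a neighbourhood on which $|b_{r+1}|\le C\sum_{j\le r}|b_j|$ for some $r$. Finitely many of these neighbourhoods cover $Z'$, and $|\dot z|$ is uniformly bounded. After boundedly many cuts $z$ thus stays in one of them.

For $p_j(t)=(b_0,\dots,b_j)(z(t))$ we then have

$$\dot p_j=(0,\dots,0,b_{j+1}(z))+O(|p_j|),\qquad |\dot p_r|\le C|p_r| .$$

We prove the assertion for $p_j$, and for every $\eta$, by descending induction on $j$. It holds for $p_r$, because $p_r$ either vanishes identically or has no zero and a uniformly Lipschitz direction.

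Suppose that it holds for $p_{j+1}$, and let $\delta>0$ be small. We need only consider a piece on which $p_{j+1}$ has no zero and its direction oscillates by at most $\delta^2$.

If $|p_j|\ge\delta|p_{j+1}|$ at some point of the piece, then $p_j$ has no zero and its direction oscillates by at most $4\delta$. Otherwise $\dot p_j=|p_{j+1}|(a+O(\delta))$ with a constant unit vector $a$. Then $(a,p_j)$ increases strictly, so $p_j$ has at most one zero, and Lemma 2 applies with $\mathcal A=\{a\}$. ∎

**Lemma 4:** *Let $F,G,A,R$ be analytic near a compact set $Z'$, and let the matrix $R$ be symmetric and positive definite on $Z'$. Consider on subintervals of $T$ the solutions of*

$$\dot z=F(z)+G(z)v,\qquad \ddot\psi=A(z)-R(z)v,\qquad |v_i|\le1,\qquad v\sim\psi, \tag{13}$$

*with $z(t)\in Z'$ and $\psi\in W^{2,\infty}$. After boundedly many cuts the vector $\sigma(t)=(\operatorname{sign}\psi_i(t))_i$ is constant.*

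**Proof:** Suppose that $\sigma_i(t)\in\Sigma_i$ for all $t$, where each $\Sigma_i\subset\{-1,0,1\}$ has one element or contains $0$. We use induction on $\sum_i\#\Sigma_i$, for all systems of the form (13) at once. If $\psi$ has no components there is nothing to prove.

If $\Sigma_i$ is $\{1\}$ or $\{-1\}$, then $v_i$ is constant. If $\Sigma_i=\{0\}$, we eliminate $v_i$ by means of $\ddot\psi_i=0$, which replaces $R$ by a Schur complement. In both cases we get a system (13) with one component less. So let all $\#\Sigma_i\ge2$. It suffices to show that after boundedly many cuts some $\Sigma_i$ can be made smaller.

*1. Freezing the coefficients.* Put $v^0=R^{-1}A$, $h=v^0-v$ and $b_i^\pm=v_i^0\pm1$. Then $\ddot\psi=Rh$ and $b_i^-\le h_i\le b_i^+$, and $h_i=b_i^\pm$ where $\pm\psi_i>0$. Let $b(z)$ be the vector of those $b_i^\pm$ for which $\pm1\in\Sigma_i$. Put

$$W_\sigma=\{p:\ p_i=0\text{ whenever }\sigma_i=0\}.$$

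For almost all $t$, with $\sigma=\sigma(t)$, we have $\dot\psi,\ddot\psi\in W_\sigma$ and

$$\langle R^{-1}\ddot\psi,p\rangle=\sum_{\sigma_i\ne0}b_i^{\sigma_i}p_i\qquad(p\in W_\sigma). \tag{14}$$

The choice $p=\ddot\psi$ gives $|\ddot\psi|+|h|\le C|b|$. Hence Lemma 3 applies to the field $F+Gv^0$. On pieces with $b\equiv0$ the function $\psi$ is affine, and we are done.

The pairs $(b/|b|,R)$ range in a set with compact closure. By Lemma 3, the uniform bound on $|\dot z|$ and a finite covering, it suffices to treat pieces on which this pair is within $\kappa$ of a fixed element $(\bar b,\bar R)$ of the closure. Here $\kappa>0$ may be chosen depending on $(\bar b,\bar R)$.

We use the product $(p,p')=\langle\bar R^{-1}p,p'\rangle$, and define $a_\sigma\in W_\sigma$ by $(a_\sigma,p)=\sum_{\sigma_i\ne0}\bar b_i^{\sigma_i}p_i$ for $p\in W_\sigma$. Then (14) gives

$$\ddot\psi=|b|\,\big(a_{\sigma(t)}+O(\kappa)\big). \tag{15}$$

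On the closed convex cone $\mathcal C=\{p:\operatorname{sign}p_i\in\Sigma_i\text{ for all }i\}$ put

$$V_b(p)=\sum_{p_i\neq0}b_i^{\operatorname{sign}p_i}p_i,\qquad V=V_{\bar b}.$$

We have $\bar b_i^+\ge\bar b_i^-$ whenever both occur. So $V$ is a linear function plus a nonnegative combination of the $|p_i|$.

*2. Reduction to pieces on which $\dot\psi$ has no zero and $a_{\sigma(t)}\ne0$ a.e.* Suppose first that some entry $\bar b_i^+$ is negative. For small $\kappa$,

$$(\bar R^{-1}\ddot\psi)_i=h_i+O(\kappa|b|)\le-c|b|<0 .$$

Hence $\dot\psi$ has at most one zero, and $a_{\sigma(t)}\ne0$ a.e. by (15). A positive entry $\bar b_i^-$ is treated in the same way.

In the remaining case all terms of $V$ are nonnegative. The cone $\mathcal C_0=\{p\in\mathcal C:V(p)=0\}$ is obtained by deleting from the $\Sigma_i$ the signs whose entry in $\bar b$ is not zero. At least one sign is deleted, since $|\bar b|=1$.

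Let $\pi(t)$ be the projection of $\psi(t)$ onto $\mathcal C_0$ and $\ell(t)$ the distance, both for the product $(\cdot,\cdot)$. Then $V(\psi)\ge c\ell$. Moreover $\langle h,\psi\rangle=V_b(\psi)$ and $\langle h,\pi\rangle\le V_b(\pi)$, and $V_b/|b|-V$ has Lipschitz constant $O(\kappa)$. As the projection is nonexpansive, we get almost everywhere

$$\frac{d^2}{dt^2}\frac{\ell^2}2\ge(\psi-\pi,\ddot\psi)\ge V_b(\psi)-V_b(\pi)-C\kappa|b|\ell\ge(c-C\kappa)|b|\ell .$$

For small $\kappa$ the function $\ell^2$ is therefore convex, and $\{\ell=0\}$ is an interval, possibly empty. On this interval the $\Sigma_i$ are reduced. On each of the at most two remaining intervals, $(\psi-\pi,\dot\psi)$ increases strictly, so $\dot\psi$ has at most one zero. There also $(a_{\sigma(t)},\psi)=V(\psi)>0$.

*3. Conclusion.* On the pieces now left we apply Lemma 2 to $p=\dot\psi$, with $\mathcal A$ the set of nonzero $a_\sigma$. For small $\kappa$ the first condition in (12) follows from (15). The second follows from (11), since $(a_{\sigma(t)},\dot\psi)=\frac d{dt}V(\psi)$ a.e.

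If $\eta$ is small enough in terms of $\bar R$, then on each resulting piece some component $\dot\psi_i$ has no zero. After one more cut $\psi_i$ has constant sign, and $\Sigma_i$ is reduced. ∎

## 6. Results on convergence

Let $\hat u$ be an extremal, $\hat z=z[\hat u]$ and $\hat\phi=\phi[\hat u]$. We consider two conditions, both required for every $t\in T$.

(C1) The indices $i$ with $\hat\phi_i(t)=0$ lie in one block.

(C2) The matrix $B_{ij}(\hat z(t),\hat u(t))$, restricted to the indices with $\hat\phi_i(t)=\dot{\hat\phi}_i(t)=0$, is negative definite.

By (C1) the controls of the other blocks are constant near a zero of $\hat\phi_i$, so the quantities in (C2) are well defined. Condition (C1) is void if there is only one block. Condition (C2) is the strict generalized Legendre–Clebsch condition, and it is void at simple zeros. Nothing is assumed about the arc structure of $\hat u$, and singular controls may touch the bounds.

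Up to Theorem 2 we fix an extremal with (C1) and (C2).

**Active blocks.** By (C1) the zero sets belonging to different blocks are disjoint compact sets. So we can divide $T$ into finitely many closed intervals $I$, and call one block *active* on each, in such a way that the inactive $\hat\phi_i$ have no zero on $I$ and no $\hat\phi_i$ vanishes at an interior division point.

Let $T_i$ be the union of the intervals on which $i$ is inactive and of small closed neighbourhoods of the interior division points, so that $\hat\phi_i\ne0$ on $T_i$. Put

$$\mathcal F=\{u\in U_{ad}:\ u_i=\hat u_i\text{ on }T_i\text{ for all }i\}.$$

(For one block we simply have $I=T$ and $\mathcal F=U_{ad}$.) For $u\in\mathcal F$ the active components satisfy on $I$

$$\dot\phi=D(z),\qquad\ddot\phi=A(z)+B(z)u, \tag{16}$$

with analytic $D,A,B$ depending on $I$.

Let $u,v\in\mathcal F$ and $w=u-v$. Then $y_i$ is constant on each component of $T_i$, so $|y_i|\le C\|Y\|_\infty$ there. For active $i$ the function $E_i(z_s,u_s)$ is uniformly Lipschitz on $I$, so we may integrate by parts in (6). It follows that (10) holds on each $I$ for the active block, with

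$$\omega\le C\|w\|_{**},\qquad\text{and}\qquad |y|\le C\|w\|_{**}\ \text{ at the ends of }I. \tag{17}$$

**A neighbourhood of $\hat u$.** By (C2) and compactness we can divide each $I$ into finitely many closed intervals $I'$, each with a set $S$ of active indices, and find $\beta,M,\rho>0$ such that:

(a) For $t\in I'$, $z\in Z$ with $|z-\hat z(t)|\le\rho$, and all vectors $y$ of active components,
$$-\langle B(z)y,y\rangle+M\sum_{i\notin S}y_i^2\ge\beta|y|^2 .$$

(b) For active $i\notin S$, either $|\hat\phi_i|\ge2\rho$ on $I'$ or $|\dot{\hat\phi}_i|\ge2\rho$ on $I'$. Also $|\hat\phi_i|\ge2\rho$ on $T_i$ for all $i$.

We call a Lipschitz function $\psi$ *close* if $|\psi-\hat\phi|\le\rho$ on $T$ and $|\dot\psi_i-\dot{\hat\phi}_i|\le\rho$ a.e. where $i$ is active. Let $\mathcal N$ be a ball in $\mathcal F$ about $\hat u$ for the norm $\|\cdot\|_*$. By (7) and (16) we can take it so small that for $v\in\mathcal N$ we have $|z[v]-\hat z|\le\rho$, and $\phi[v]$ is close even with $\rho/2$ in place of $\rho$.

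**Lemma 5:** *Let $u,v\in\mathcal N$ and $w=u-v$, and let $v\sim\psi$ for a close $\psi$. Then*

$$J(u)-J(v)\ge\int_T\langle\phi[v]-\psi,w\rangle\,dt+\frac\beta4\|w\|_*^2-C\|w\|_{**}^2 . \tag{18}$$

**Proof:** Partial integration on each $I$, with (10) and (17), gives

$$\frac{d^2}{ds^2}J(u_s)=-\sum_I\int_I\langle B(z_s)y,y\rangle\,dt+O(\|w\|_{**}\|w\|_*),$$

where only active components enter the integrals. Put

$$\Delta=\int_T\langle\psi,w\rangle\,dt=\sum_i\int_T|\psi_i||w_i|\,dt .$$

Let $i\notin S$ be active on $I'$. By (b) the set $\{t\in I':|\psi_i|\le r\}$ has measure at most $Cr$ for every $r>0$. Hence $\int_{I'}|w_i|\le Cr+\Delta/r$ for all $r$, and so $\int_{I'}|w_i|\le C\sqrt\Delta$. The mean of $y_i$ over $I'$ is $O(\|w\|_{**})$, so $|y_i|\le C(\|w\|_{**}+\sqrt\Delta)$ on $I'$. Therefore

$$\int_{I'}y_i^2\,dt=\big[y_iY_i\big]_{\partial I'}-\int_{I'}Y_iw_i\,dt\le C\|w\|_{**}\big(\|w\|_{**}+\sqrt\Delta\big).$$

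The inactive components of $y$, and $y(t_1)$, are $O(\|w\|_{**})$. Now (a) and Taylor's formula yield

$$J(u)-J(v)\ge\int_T\langle\phi[v]-\psi,w\rangle\,dt+\Delta+\frac\beta2\|w\|_*^2-C\|w\|_{**}\big(\|w\|_*+\sqrt\Delta\big),$$

and Young's inequality gives (18). ∎

We shall use two known facts.

First, the globally subanalytic sets include the semialgebraic sets and the graphs of analytic functions restricted to compact semianalytic subsets of their domain. They are stable under Boolean operations, products and projections, and each point in the closure of such a set is the limit of an analytic arc in the set [9].

Second, if $\Phi$ is subanalytic and $C^1$ near a critical point $\hat\xi$, then by [6, Theorem 3.1] there is $\theta\in[\frac12,1)$ such that, near $\hat\xi$,

$$|\Phi(\xi)-\Phi(\hat\xi)|^\theta\le C|\nabla\Phi(\xi)|. \tag{19}$$

We say that $J$ has *quadratic growth* at $\hat u$ if $J(u)\ge J(\hat u)+c\|u-\hat u\|_*^2$ for all $u\in U_{ad}$ with small $\|u-\hat u\|_*$.

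**Lemma 6:** *Let the extremal $\hat u$ fulfil* (C1) *and* (C2).

(i) *$T$ splits into finitely many intervals in whose interior $\operatorname{sign}\hat\phi$ is constant and on which $\hat u$ is analytic up to the ends.*

(ii) *There are $\theta\in[\frac12,1)$ and $C$ with the following property. Let $u\in\mathcal F$ with $\|u-\hat u\|_*$ small, let $u\sim\psi$ for a close $\psi$, and let $0\le\delta\le1$ satisfy*

$$\Big|\int_T\langle\phi[u]-\psi,v-u\rangle\,dt\Big|\le\delta\|v-u\|_*\qquad\text{for all }v\in\mathcal F. \tag{20}$$

*Then $|J(u)-J(\hat u)|^\theta\le C\delta$. In the case of quadratic growth one can take $\theta=\frac12$.*

**Proof:** Take a grid $t_0<\tau_1<\dots<\tau_l=t_1$ of mesh $h$, and put

$$Pw=(y(t_1),Y(\tau_1),\dots,Y(\tau_l)),\qquad\hat\xi=P\hat u .$$

Then $\|w\|_{**}\le2|Pw|+\sqrt h\,\|w\|_*$. We fix $h$ and $r>0$ so small that two things hold. First, by (5), the compact convex set

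$$\mathcal B=\{v\in\mathcal F:|Pv-\hat\xi|\le r\}$$

lies in $\mathcal N$. Second, (18) implies

$$J(u)-J(v)\ge\int_T\langle\phi[v]-\psi,w\rangle\,dt+c_1\|w\|_*^2-\mu|Pw|^2 \tag{21}$$

with constants $c_1,\mu>0$.

Define $P^*q$ by $\langle q,Pw\rangle=\int_T\langle P^*q,w\rangle$. This function is continuous, and affine between grid points. Choose $r'>0$ such that $\phi[v]+P^*q$ is close whenever $v\in\mathcal B$ and $|q|\le r'$. We call such a pair $(v,q)$ a *perturbed extremal* if $v\sim\phi[v]+P^*q$.

*1. The set $\Gamma$ of all triples $(q,Pv,J(v))$ formed from perturbed extremals is globally subanalytic.*

Let $\psi=\phi[v]+P^*q$. We cut each $I'$ at the grid points and at the zeros of the $\psi_i$ with $i\notin S$. By (b) each of these functions has at most one zero on $I'$. On the resulting pieces the controls outside $S$ are constants $\pm1$. By (16) and (a), the components in $S$ solve one of finitely many systems (13), with

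$$R=-B_{SS},\qquad Z'=\{z\in Z:-B_{SS}(z)\ge\beta\}.$$

(If $S$ is empty, we put $Z'=Z$.) By Lemma 4, $T$ splits into boundedly many arcs on which $\operatorname{sign}\psi$ is constant.

On such an arc some components of $v$ equal $\pm1$, and the others are determined by the equations $\ddot\psi_i=0$. So $v$ is one of finitely many functions of $z$, each analytic near the corresponding compact semianalytic set $Z'$. For $(v,q)=(\hat u,0)$ this proves (i).

Append to $z$ the first and second primitives of $v$ and the running cost. These variables are uniformly bounded. On each arc the enlarged vector follows one of finitely many analytic vector fields. After boundedly many further cuts, the arcs are so short that the flows of these fields are analytic near the relevant compact sets of initial points and durations.

A perturbed extremal is thus described by $q$, by $\lambda(t_0)$, by boundedly many junction times and by one of finitely many sequences of fields. Conversely, such data describe a perturbed extremal if:

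- $|v_i|\le1$ and $v\sim\psi$ hold along all arcs, and $v_i=\hat u_i$ on $T_i$;
- the boundary conditions in (3) hold;
- $|q|\le r'$ and $|Pv-\hat\xi|\le r$.

These conditions, the restrictions on the initial points and durations of the arcs, and the values $Pv$ and $J(v)$ are all expressed by quantifiers over real variables and by restricted analytic functions. Hence $\Gamma$ is globally subanalytic.

*2. A function of finitely many variables.* Put

$$\Phi(\xi)=\min_{u\in\mathcal B}\big(J(u)+\mu|Pu-\xi|^2\big).$$

Let $(v,q)$ be a perturbed extremal and $\xi=Pv-q/(2\mu)$. By (21), all $u\in\mathcal B$ satisfy

$$J(u)+\mu|Pu-\xi|^2\ge J(v)+\mu|Pv-\xi|^2+c_1\|u-v\|_*^2 .$$

So $v$ is the only minimizer for $\xi$. In particular $\hat u$ is the only minimizer for $\hat\xi$, and $\Phi(\hat\xi)=J(\hat u)$.

By compactness the minimizers tend to $\hat u$ as $\xi\to\hat\xi$. For $\xi$ near $\hat\xi$, each minimizer $v$ therefore has $|Pv-\hat\xi|<r$, and $q=2\mu(Pv-\xi)$ has $|q|\le r'$. The first order condition on $\mathcal F$ gives the $i$-th relation in $v\sim\phi[v]+P^*q$ outside $T_i$, and on $T_i$ it holds by closeness. Thus $(v,q)$ is a perturbed extremal.

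Consequently the minimizer $v_\xi$ is unique and continuous in $\xi$ near $\hat\xi$. So $\Phi$ is $C^1$ there, with

$$\nabla\Phi(\xi)=2\mu(\xi-Pv_\xi).$$

Near $\hat\xi$ the graph of $\Phi$ consists of the points $\big(Pv-q/(2\mu),\ J(v)+|q|^2/(4\mu)\big)$ obtained from $\Gamma$. Hence $\Phi$ is subanalytic and (19) holds.

*3. Return to $J$.* Let $u$ be as in (ii), and put $\xi=Pu$ and $v=v_\xi$. We apply (21) with the roles of $u$ and $v$ exchanged and use (20). This gives

$$0\ge\Phi(\xi)-J(u)\ge-\delta\|v-u\|_*+c_1\|v-u\|_*^2 .$$

Thus $\|v-u\|_*\le\delta/c_1$. It follows that $|J(u)-\Phi(\xi)|\le\delta^2/c_1$ and $|\nabla\Phi(\xi)|\le C\delta$. By (19),

$$|J(u)-J(\hat u)|\le C\delta^2+C\delta^{1/\theta}\le C\delta^{1/\theta}.$$

*4. Quadratic growth.* In this case, for $\xi$ near $\hat\xi$,

$$\Phi(\xi)-\Phi(\hat\xi)\ge c\|v_\xi-\hat u\|_*^2+\mu|Pv_\xi-\xi|^2\ge c|\xi-\hat\xi|^2 .$$

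Suppose that (19) fails for $\theta=\frac12$. Curve selection in the graph of $|\nabla\Phi|^2/(\Phi-\Phi(\hat\xi))$ gives an analytic arc ending at $\hat\xi$ along which this quotient tends to zero. Integration along the arc gives $(\Phi(\xi)-\Phi(\hat\xi))^{1/2}=o(|\xi-\hat\xi|)$, a contradiction. ∎

**Theorem 2:** *Assume* (H1)–(H3). *Let $\varepsilon_0,\alpha_0>0$ and $\varepsilon_0\le\varepsilon^k\le1/(\alpha_0+C_0)$ for all $k$, with $C_0$ from Section 4. Let $(u^k)$ be generated by the algorithm from any $u^0\in U_{ad}$. Then:*

1. *$(J(u^k))$ is nonincreasing and convergent. The sequence $(u^k)$ has weak accumulation points, and all of them are extremals.*

*If one of these points, $\hat u$, fulfils* (C1) *and* (C2), *then moreover:*

2. *There is $\gamma>0$ such that $\|u^k-\hat u\|_{L_1}=O(k^{-\gamma})$. States and costates converge uniformly, and $J(u^k)\to J(\hat u)$.*
3. *$\hat u$ consists of finitely many analytic arcs. On each compact set where $\hat\phi_i\ne0$ we have $u_i^k=\hat u_i$ a.e. for all large $k$.*
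4. *If in addition $J$ has quadratic growth at $\hat u$, then $\|u^k-\hat u\|_{L_1}=O(\vartheta^k)$ for some $\vartheta<1$.*

**Proof:** Put $d_k=\|u^k-u^{k-1}\|_*$.

*Assertion 1.* By (9) the cost decreases in the $k$-th cycle by at least $\alpha_0d_k^2$. As $J$ is bounded, the costs converge and $d_k\to0$. By (7) and (8), $\psi^k-\phi[u^k]\to0$ uniformly. Accumulation points exist by compactness. If a subsequence tends weakly to $\hat u$, then $\psi^k\to\phi[\hat u]$ uniformly along it. We can pass to the limit in $\int_T\langle\psi^k,u-u^k\rangle\ge0$, so $\hat u$ is an extremal.

*Convergence in the norm $\|\cdot\|_*$.* Put $\mathcal E_k=J(u^k)-J(\hat u)$. These numbers decrease to zero.

Suppose that $k$ is large and $\|u^k-\hat u\|_*\le\rho_1$, with a small fixed $\rho_1>0$. Then $\psi^k$ and $\psi^{k-1}$ are uniformly within $\rho$ of $\hat\phi$. So $u^k$, $u^{k-1}$ and the intermediate controls of the cycle lie in $\mathcal F$. By (8), (10) and (17), the active components satisfy

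$$|\psi_i^k-\phi_i[u^k]|\le Cd_k,\qquad|\dot\psi_i^k-\dot\phi_i[u^k]|\le C\big(|y^k(t)|+d_k\big).$$

In view of (5), $\psi^k$ is close. Partial integration on each $I$, using (17), gives (20) for $u=u^k$ with $\delta=Cd_k$. By Lemma 6,

$$\mathcal E_k^\theta\le Cd_k. \tag{22}$$

We combine this with $\alpha_0d_{k+1}^2\le\mathcal E_k-\mathcal E_{k+1}$ and the concavity of $s\mapsto s^{1-\theta}$. The result is $d_{k+1}^2\le Cd_k(\mathcal E_k^{1-\theta}-\mathcal E_{k+1}^{1-\theta})$, which is also true if $\mathcal E_k=0$. Hence

$$2d_{k+1}\le d_k+C\big(\mathcal E_k^{1-\theta}-\mathcal E_{k+1}^{1-\theta}\big).$$

As long as $u^k,\dots,u^l$ stay within $\rho_1$ of $\hat u$, summation yields

$$d_{k+1}+\dots+d_{l+1}\le d_k+C\mathcal E_k^{1-\theta}.$$

Since $\hat u$ is an accumulation point, there is a large $k$ with $\|u^k-\hat u\|_*+d_k+C\mathcal E_k^{1-\theta}<\rho_1$. By induction the later iterates never leave the ball. So $\sum d_k<\infty$, the sequence converges to $\hat u$ in $\|\cdot\|_*$, and for all large $k$

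$$\|u^k-\hat u\|_*\le d_k+C\mathcal E_k^{1-\theta}\le C\mathcal E_{k-1}^{1-\theta}.$$

By (22), $\mathcal E_k^{2\theta}\le C(\mathcal E_{k-1}-\mathcal E_k)$. For $\theta=\frac12$ this means geometric decay. For $\theta>\frac12$ and $\mathcal E_k>0$ it gives $\mathcal E_k^{1-2\theta}-\mathcal E_{k-1}^{1-2\theta}\ge c$, as one sees by distinguishing whether $\mathcal E_k\ge\mathcal E_{k-1}/2$ or not. Then $\mathcal E_k=O(k^{-1/(2\theta-1)})$. Therefore the numbers

$$s_k=\big(\|u^k-\hat u\|_*+\|u^{k-1}-\hat u\|_*\big)^{2/3}$$

decay at least like a negative power of $k$, and geometrically if $\theta=\frac12$.

*Assertion 3.* The first part is Lemma 6 (i). By (7), $z[u^k]\to\hat z$ and $\psi^k\to\hat\phi$ uniformly, and the second part follows from (8).

*Assertions 2 and 4.* It remains to pass from $\|\cdot\|_*$ to the $L_1$-norm. Put $e^k=u^k-\hat u$. Consider one of the finitely many arcs $\Omega\subset I'$ on which $\operatorname{sign}\hat\phi$ is constant, and let $S_0$ be the set of indices with $\hat\phi_i\equiv0$ on $\Omega$. By (b), $S_0\subset S$.

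For $i\notin S_0$ we have $\hat u_i\equiv\pm1$ on $\Omega$. So $e_i^k$ has one sign there, and (5) gives

$$\int_\Omega\big(|e_i^k|+|e_i^{k-1}|\big)dt\le Cs_k. \tag{23}$$

For the indices in $S_0$ we differentiate (8) and use (16). With $v$ the control from which the active block is updated, we get for large $k$

$$\dot\psi^k=D(z[v])-y^k/\varepsilon^k,\qquad \ddot\psi^k=A(z[v])+B(z[v])u^{k-1}-(e^k-e^{k-1})/\varepsilon^k .$$

The $S_0$-components of $D(\hat z)$ and of $A(\hat z)+B(\hat z)\hat u$ vanish on $\Omega$, and $|z[v]-\hat z|\le Cs_k$. Together with (5) and (23) this gives $|\dot\psi^k_{S_0}|\le Cs_k$ on $\Omega$, and

$$e^k_{S_0}=\big(\mathrm{Id}+\varepsilon^kB_{S_0S_0}(\hat z)\big)e^{k-1}_{S_0}-\varepsilon^k\ddot\psi^k_{S_0}+r^k,\qquad\int_\Omega|r^k|\,dt\le Cs_k. \tag{24}$$

By (a) and $\varepsilon^kC_0\le1$, the symmetric matrix in (24) has its eigenvalues in $[0,1-\varepsilon_0\beta]$.

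We have no smallness estimate for $\ddot\psi^k$ itself, but its product with $e^k$ has a one-sided bound. For $i\in S_0$ we have $-u_i^k\ddot\psi_i^k=(\operatorname{sign}\psi_i^k)\ddot\psi_i^k$ a.e., and $\hat u_i$ is Lipschitz on $\Omega$. By (11) and partial integration,

$$-\int_\Omega\ddot\psi_i^k\,e_i^k\,dt=\int_\Omega(\operatorname{sign}\psi_i^k)\,\ddot\psi_i^k\,dt+\int_\Omega\hat u_i\,\ddot\psi_i^k\,dt\le C\sup_\Omega|\dot\psi_i^k|\le Cs_k .$$

Let $n_k$ be the $L_2(\Omega)$-norm of $e^k_{S_0}$. Multiplying (24) by $e^k_{S_0}$ and integrating, we obtain $n_k^2\le(1-\varepsilon_0\beta)n_kn_{k-1}+Cs_k$, and hence

$$n_k^2\le(1-\varepsilon_0\beta)^2n_{k-1}^2+Cs_k .$$

So $n_k$ inherits polynomial or geometric decay from $s_k$. With (23) and summation over the arcs, the same holds for $\|e^k\|_{L_1}$. Under quadratic growth we have $\theta=\frac12$ by Lemma 6, and the decay is geometric. ∎

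**Corollary:** *Assume* (H1)–(H3) *with a single block, and let $B$ be negative definite on $Z$. For $m=1$ it suffices that $B<0$ at the points of $Z$ where $H_1=X_0H_1=0$. Then, for parameters as in Theorem 2 and for every initial control, $(u^k)$ converges in $L_1$ to an extremal, at least at a polynomial rate.*

**Proof:** Every extremal fulfils (C1) and (C2). ∎

For instance, let $\dot x=f_0(x,t)+Gu$ with a constant matrix $G$, let $L_1=\dots=L_m=0$, and let $f_0$ be affine along the range of $G$. Then $B=-G^\top(\partial_x^2L_0)G$. Besides (H1) and (H2) we thus need only that the Hessian of $L_0$ is positive definite in the controlled directions, that is, $G^\top(\partial_x^2L_0)G>0$. No convexity is required in the other directions or of $g$. This class contains the example of Section 3, on which the algorithm of [11] fails.

**Remark:** The Corollary is false for $C^\infty$ data. We adapt the well-known spiral example for descent methods (compare [1]). Let $T=[0,1]$, $\dot x=u\in[-1,1]^2$ and $\dot{\tilde x}=tx$, with zero initial values and one block, and let

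$$J(u)=\tfrac12\int_0^1|x|^2dt+\tfrac12|x(1)|^2+\tilde g\big(x(1)+\tilde x(1)\big).$$

Then $B=-\mathrm{Id}$. On constant controls $J$ equals $F(u)=\frac23|u|^2+\tilde g(\frac43u)$, which can be any smooth function. For $\varepsilon^k=\varepsilon$ the algorithm maps a constant control $u$ to $u-\frac34\varepsilon\nabla F(u)$, as long as this point lies in $U$.

In polar coordinates $(r,\varphi)$ put $s=1/(r-\frac12)$ and $\chi=s-\varphi$. Let $F=\exp(-s+2\sin\chi)$ for $r>\frac12$ and $F=0$ otherwise. As $s\to\infty$, one step changes $r$ by $o(1/s)$ and $\chi$ by

$$\tfrac34\varepsilon Fs^4\big(1-2\cos\chi+o(1)\big).$$

Start with large $s$ and $\chi\in[-\pi,0]$. Since $F$ decreases, $s$ stays large. The steps in $\chi$ are then small and point inwards near $-\pi$ and $0$, so $\chi$ stays in $[-\pi,0]$. As $F$ has no critical point with $r>\frac12$, we get $s\to\infty$ and hence $\varphi\to\infty$, with steps tending to zero. Every constant control with $|u|=\frac12$ is therefore an accumulation point.

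## References

[1] ABSIL, P.-A., R. MAHONY and B. ANDREWS: *Convergence of the iterates of descent methods for analytic cost functions.* SIAM J. Optim. **16** (2005), 531–547.

[2] ARONNA, M.S., J.F. BONNANS, A.V. DMITRUK and P.A. LOTITO: *Quadratic order conditions for bang-singular extremals.* Numer. Algebra Control Optim. **2** (2012), 511–546.

[3] ARONNA, M.S., J.F. BONNANS and P. MARTINON: *A shooting algorithm for optimal control problems with singular arcs.* J. Optim. Theory Appl. **158** (2013), 419–459.

[4] ATTOUCH, H., and J. BOLTE: *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features.* Math. Program. **116** (2009), 5–16.

[5] BAUDOUIN, L., and J. SALOMON: *Constructive solution of a bilinear optimal control problem for a Schrödinger equation.* Systems Control Lett. **57** (2008), 453–464.

[6] BOLTE, J., A. DANIILIDIS and A. LEWIS: *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems.* SIAM J. Optim. **17** (2007), 1205–1223.

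[7] BONNANS, J.F.: *On an algorithm for optimal control using Pontryagin's maximum principle.* SIAM J. Control Optim. **24** (1986), 579–588.

[8] BONNANS, J.F., J. GIANATTI and F.J. SILVA: *On the convergence of the Sakawa–Shindo algorithm in stochastic control.* Math. Control Relat. Fields **6** (2016), 391–406.

[9] VAN DEN DRIES, L., and C. MILLER: *Geometric categories and o-minimal structures.* Duke Math. J. **84** (1996), 497–540.

[10] FELGENHAUER, U.: *A Newton-type method and optimality test for problems with bang-singular-bang optimal control.* Pure Appl. Funct. Anal. **1** (2016), 197–215.

[11] FLEMMIG, U., and H. POPPE: *On an algorithm for optimal control using an augmented Hamiltonian.* Z. Anal. Anwend. **10** (1991), 407–413.

[12] GOH, B.S.: *Necessary conditions for singular extremals involving multiple control variables.* SIAM J. Control **4** (1966), 716–731.

[13] KATO, T.: *Schrödinger operators with singular potentials.* Israel J. Math. **13** (1972), 135–148.

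[14] KATZ, R., F. CALÀ CAMPANA and G. GIORDANO: *Sakawa–Shindo algorithm for optimal control of time-delay systems, with applications to epidemiology.* arXiv:2604.25279 (2026).

[15] SAKAWA, Y., and Y. SHINDO: *On global convergence of an algorithm for optimal control.* IEEE Trans. Automat. Control **25** (1980), 1149–1153.

[16] SCAGLIOTTI, A.: *A gradient flow equation for optimal control problems with end-point cost.* arXiv:2107.00556 (2021).

[17] SIMON, L.: *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems.* Ann. of Math. **118** (1983), 525–571.

[18] SUSSMANN, H.J.: *A bang-bang theorem with bounds on the number of switchings.* SIAM J. Control Optim. **17** (1979), 629–651.

[19] SUSSMANN, H.J.: *Bounds on the number of switchings for trajectories of piecewise analytic vector fields.* J. Differential Equations **43** (1982), 399–418.
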